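# How Many Groupings Does Multiple Grouping Need? A Sharp Threshold for Random Groupings Under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple Grouping (MuG), introduced by Vats, screens variables by running the group Lasso to saturation on $K$ groupings and intersecting the supports. We determine how much it can discard. We assume independent standard Gaussian design entries, Gaussian noise, $p=n^{\alpha+o(1)}$ with $\alpha>1$, and sparsity $o(n/\log^2 n)$. The groupings are independent and uniform with a fixed group size $m\ge2$, and $K\to\infty$ with $\log K=O(\log^2n)$. Writing $L=\log(p/n)$, we show that MuG acts as hard thresholding of oracle $z$-scores at level $(1+o(1))(\sqrt{2L}+\sqrt{2\log K/L})$. Polynomially many groupings leave $n^{1-o(1)}$ false positives, however strong the signal. The last false positive disappears at the quasi-polynomial threshold $\log K\sim(\sqrt{L\log p}-L)^2$.

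**Index Terms:** Screening, Group Lasso, Multiple Grouping, Support Recovery, Lower Bounds

## I. Introduction

Suppose we observe $X\in\mathbb R^{n\times p}$, with $p>n$, and

$$y=X\beta^*+w,\tag{1}$$

where $w$ is noise and $\beta^*$ has an unknown support $S^*$ of size $k$. A screening algorithm returns a set $\overline S$ that should contain $S^*$ and little else.

Vats [1] proposed to fit the Lasso, fit the group Lasso [2] on $K$ groupings of the variables, and keep the variables selected every time. Each fit selects as many groups as it can, so no penalty level has to be tuned. The theorem in [1] gives conditions under which $S^*\subseteq\overline S$. Its only bound on the size is $|\overline S|\le n$, which the first Lasso fit already achieves. Whether MuG can recover the support exactly, or nearly so, is left there as an open question.

We answer this question for the tuning-free algorithm with Gaussian designs and random groups of a fixed size.

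### A. Main Contributions

The following results hold under Assumptions (B1)–(B3) of Section III, which are the conditions listed in the abstract.

**A lower bound on false positives:** With polynomially many groupings, MuG keeps $n^{1-o(1)}$ false positives. This covers every $K$ allowed by the consistency theorem in [1]. In that range, the bound $|\overline S|\le n$ cannot be improved by any power of $n$.

**A sharp threshold:** A matching upper bound identifies how many groupings are needed to remove all false positives. For $p=n^2$, the answer is $n^{(3-2\sqrt2+o(1))\log n}$, whatever the fixed group size.

**Screening with weaker signals:** Coefficients of size $C\sigma\sqrt{\log p/n}$ are retained, where $\sigma$ is the noise level and the constant is explicit. For Gaussian designs, this removes a factor $\sqrt k$ from the signal condition in [1]. It also removes the assumption that supports are nested along the regularization path.

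### B. Related Work

To our knowledge, no earlier work quantifies the effect of $K$ on the size of the MuG output. Bolasso [3] and stability selection [4] also combine randomized supports, but they perturb the data or the penalty weights and need a penalty level or range. The Noise Collector [5] and Lasso-Zero [6] select variables from interpolating fits after adding artificial columns.

The closest technical work concerns a single interpolating fit. Wang, Donhauser and Yang [7] found the sharp prediction error of noisy basis pursuit under Gaussian designs, and Kur and Pathak [8] refined it. Chinot, Löffler and van de Geer [9] gave error bounds that cover the minimum group-norm interpolator. For singleton groups, the location $x=1$ in our Lemma 5 corresponds to the expansion of the minimum $\ell_1$ norm in [7]. These results control norms of one fit. We need to control individual selection events jointly over super-polynomially many fits to the same data.

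We use Gordon's inequality [10], following its use in regression in [7], [11], [12]. We also use a group version of the leave-one-predictor-out method [13].

### C. Paper Organization

- Section II describes the algorithm and the mechanism behind the results.
- Section III states the results.
- Section IV treats adaptive groupings and lists open problems.
- Section V summarizes the paper. The proofs are in the appendices.

## II. Overview of Tuning-Free MuG

Throughout, $\|\cdot\|$ is the Euclidean norm. For a partition $\mathcal G$ of $\{1,\dots,p\}$ into groups of equal size, the group Lasso minimizes

$$\tfrac12\|y-X\beta\|^2+\mu\sum_{G\in\mathcal G}\|\beta_G\|,\qquad\mu>0.\tag{2}$$

A group is *selected* if its block in the minimizer is nonzero. Let $\mathcal G^0$ be the partition into singletons. Algorithm 2 of [1] is as follows.

> **Algorithm 1 (Tuning-Free MuG).**
> - For $i=0,\dots,K$, choose $\mu_i>0$ and a minimizer of (2) for $\mathcal G^i$ that selects $n$ groups. If there is none, select as many groups as possible.
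> - Return the set $\overline S$ of variables whose group is selected in every round.

Ties may be broken by any measurable function of $(y,X,\mathcal G^i)$.

The intuition for our results is as follows. A saturated fit has a residual nearly proportional to $w/\|w\|+v/r$, where $r\approx\sqrt{2\log(p/n)}$ and $\|v\|^2\approx2$. A null variable $j$ with typical partners is selected when

$$\left|X_j^Tw/\|w\|+X_j^Tv/r\right|\ge r.$$

Regrouping leaves the first term unchanged and replaces $v$ by a nearly orthogonal vector. Over $K$ rounds, the second term therefore gets no lower than about $-2\sqrt{\log K}/r$. This small fluctuation is all that MuG can use to remove a variable that is correlated with the noise.

## III. Sharp Limits of MuG

We let $n\to\infty$ under the following conditions.

- **(B1)** $X$ has independent $\mathcal N(0,1)$ entries, and $w\sim\mathcal N(0,\sigma^2I)$ is independent of $X$, with $\sigma>0$. Further, $\log p/\log n\to\alpha\in(1,\infty)$.
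- **(B2)** $\beta^*$ is deterministic and $k=o(n/\log^2n)$.
- **(B3)** $m\ge2$ is fixed and divides $p$. The groupings $\mathcal G^1,\dots,\mathcal G^K$ are independent uniform partitions into groups of size $m$, independent of $(X,w)$. Further, $K\to\infty$ and $\log K=O(\log^2n)$.

Define

$$L=\log\frac pn,\qquad \kappa=\sqrt{\log K},\qquad T=\sqrt{2L}+\kappa\sqrt{\frac2L},\qquad H=2\kappa+\frac{\kappa^2}{L}.$$

The *oracle scores* are $z=\sqrt n\,\beta^*/\sigma+g$, where $g=X^Tw/\|w\|$ is exactly $\mathcal N(0,I_p)$. Probabilities are over $X$, $w$ and the groupings.

**Theorem 1 (MuG Is Hard Thresholding).** *Under (B1)–(B3), for each fixed $\delta\in(0,1)$, with probability tending to one,*

$$\{j:|z_j|\ge(1+\delta)T\}\subseteq\overline S\subseteq\{j:|z_j|>(1-\delta)T\}.$$

**Theorem 2 (Number of False Positives).** *Under (B1)–(B3), for each fixed $\delta\in(0,1)$, with probability tending to one,*

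$$\left\lfloor\frac{n\,e^{-(1+\delta)H}}{L^{(m-1)/2}}\right\rfloor\le|\overline S\setminus S^*|\le\frac{n\,e^{-(1-\delta)H}}{L^{(m-1)/2}}.$$

*Proof.* See Appendix C for both theorems. ∎

Let $\beta_{\min}=\min_{j\in S^*}|\beta_j^*|$, and define $K^*$ by

$$\log K^*=\left(\sqrt{L\log p}-L\right)^2.$$

**Corollary 1 (Exact Recovery).** *Assume (B1)–(B3) and fix $\delta\in(0,1)$. Each conclusion below holds with probability tending to one.*

1. *If $\log K\le(1-\delta)\log K^*$, then $|\overline S\setminus S^*|\ge n^{\delta/2}$.*
2. *If $\log K\ge(1+\delta)\log K^*$, then $\overline S\subseteq S^*$.*
3. *If $k\ge1$ and $\beta_{\min}\ge(1+\delta)\sigma(T+\sqrt{2\log k})/\sqrt n$, then $S^*\subseteq\overline S$.*

*Proof.* The ratio $H/\kappa$ increases with $\kappa$, and $H=\log n$ at $K=K^*$. Hence $H\le\sqrt{1-\delta}\log n$ in case 1 and $H\ge\sqrt{1+\delta}\log n$ in case 2. Apply Theorem 2, noting that $1-\sqrt{1-\delta}>\delta/2$. Case 3 follows from Theorem 1 and $\max_{j\in S^*}|g_j|\le\sqrt{2\log k}+O_P(1)$. ∎

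**Remark 1 (Polynomially Many Groupings).** If $K\le p^{O(1)}$, then $H=O(\sqrt{\log n})$ and $n^{1-o(1)}$ false positives remain. This lower bound also holds for bounded $K$, since extra rounds only shrink $\overline S$. If in addition $k\le n^{1-c}$ for some $c>0$, the fraction of $\overline S$ that is false tends to one.

**Remark 2 (Signal Strength).** At $K=K^*$ we have $T=\sqrt{2\log p}$. Just above this threshold, MuG recovers $S^*$ at amplitudes just above $\sigma(\sqrt{2\log p}+\sqrt{2\log k})/\sqrt n$, without knowing $\sigma$ or $k$. When $k$ is a power of $p$, this is the familiar exact recovery boundary [14].

**Remark 3 (Scope).** The theorem in [1] allows deterministic designs with restricted strong convexity, while ours require (B1). We also do not rescale the columns to have norm exactly $\sqrt n$. Our results are asymptotic and make no prediction at the sample sizes simulated in [1].

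## IV. Extensions and Future Research

**Adaptive Groupings:** Reference [1] also proposes grouping each surviving variable with variables that have already been discarded. When all groups have size $m$, this gives a uniform partition conditioned on no two survivors sharing a group. For large $p$, it does not evade our lower bounds.

**Corollary 2.** *If $p\ge mn^2$, the first inclusion in Theorem 1, the lower bound in Theorem 2, and cases 1 and 3 of Corollary 1 also hold for these adaptive groupings.*

*Proof.* Generate the adaptive groupings by rejection sampling from a sequence of independent uniform partitions. The Lasso almost surely leaves at most $n$ survivors [15]. Each draw is therefore accepted with conditional probability at least $1-\binom n2\frac{m-1}{p-1}\ge\frac12$.

With probability tending to one, $3K$ draws suffice. The adaptive output then contains the output obtained from all $3K$ draws. Finally, $\log(3K)\sim\log K$. ∎

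**Open Problems:** Our proofs do not cover adaptive groupings with $p<mn^2$, groups of unequal sizes, or correlated designs.

## V. Summary

Under (B1)–(B3), the number of groupings is the effective tuning parameter of MuG. It sets a threshold that grows with $\sqrt{\log K}$. For sufficiently large coefficients, exact support recovery is possible, but it takes $\exp(\Theta(\log^2n))$ groupings, with the constant given by $K^*$.

## Appendix A: A Single Saturated Fit

Constants $c,C>0$ may depend on fixed parameters, and $n$ is always large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(e^{-n^c})$. Our bounds of this type are uniform in the grouping, the signal and the noise vector, so they survive union bounds over $\exp(O(\log^2n))$ cases. We freely use Gaussian concentration and the Sudakov–Fernique inequality [16]. The letters $\gamma,\gamma'$ denote independent standard Gaussian vectors.

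In this appendix, $m\ge1$ and $w\ne0$ is fixed. Let $\mathcal H$ be a fixed family of $p/m$ or $p/m-1$ disjoint groups of size $m$. Let $y=X\beta+w$, where $\beta$ has at most $k$ nonzero entries, all covered by $\mathcal H$. We solve (2) over the covered columns. The results apply conditionally on any $w$ independent of those columns.

Write $\|h\|_{\mathcal H}=\sum_{G\in\mathcal H}\|h_G\|$ and

$$\mathcal C(\mathcal H)=\{u:\|X_G^Tu\|\le1\text{ for all }G\in\mathcal H\}.$$

By the optimality conditions, $u(\mu)=(y-X\widehat\beta)/\mu$ is the projection of $y/\mu$ onto $\mathcal C(\mathcal H)$. Every selected group satisfies $X_G^Tu(\mu)=\widehat\beta_G/\|\widehat\beta_G\|$.

Put $e=w/\|w\|$, $P=I-ee^T$ and $g=X^Te$. Then $PX$ is independent of $g$. Define $r$ by $(p/m)\,\mathbb P(\chi_m>r)=n$, and put $\xi_G=r(\|g_G\|-r)$. The tail formula $\mathbb P(\chi_m>t)\sim c_mt^{m-2}e^{-t^2/2}$ gives

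$$r^2\sim2L,\qquad pe^{-r^2/2}\asymp nr^{2-m},\qquad\frac{|\mathcal H|}{n}\mathbb P(\xi_G>t)\to e^{-t}.\tag{3}$$

The last limit is locally uniform, and its left side is at most $Ce^{-t/2}$ for $t\ge0$.

We describe $u\in\mathbb R^n$ by coordinates $a(u),x(u),v(u),s(u)$, where

$$u=ae+\frac{v}{r^2},\qquad v\perp e,\qquad a=\frac{1-x/r^2}{r},\qquad s=\frac{\|v\|^2}{2}.$$

For bounded $(x,s)$,

$$r^2(r\|u\|-1)=s-x+o(1).\tag{4}$$

For $\varepsilon\in(0,1/2)$, let $W_\varepsilon=\{u:|x(u)-1|\le\varepsilon,\ |s(u)-1|\le\varepsilon\}$. We will show that saturated fits have $u(\mu)\in W_\varepsilon$.

**Lemma 1 (Gordon [10]).** *Let $Z$ be a standard Gaussian matrix. For finitely many unit vectors $d_i,h_j$ and real numbers $\psi_{ij}$,*

$$\mathbb E\min_i\max_j(d_i^TZh_j+\psi_{ij})\ge\mathbb E\min_i\max_j(d_i^T\gamma'+h_j^T\gamma+\psi_{ij}).$$

The inequality extends by approximation to the infinite index sets used below.

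**Lemma 2.** *Let $f\ge0$ be 1-Lipschitz, possibly depending on $g$. W.o.p., for all $\|u\|\le1$,*

$$f(X^Tu)\ge\mathbb E_\gamma f\big(a(u)g+\|Pu\|\gamma\big)-\sqrt n\|Pu\|-n^{1/4}.$$

*If $f$ is deterministic, the expectation may be replaced by $\mathbb Ef(\|u\|\gamma)$.*

*Proof.* Fix $a\in[-1,1]$ and $\rho\in[0,1]$, and condition on $g$. Write

$$f(\omega)=\inf_{\omega'}\max_{\|h\|=1}\{f(\omega')+\langle h,\omega-\omega'\rangle\}.$$

Apply Lemma 1 with the minimum over pairs $(d,\omega')$, where $d$ is a unit vector in $e^\perp$. This gives

$$\mathbb E\min_df(ag+\rho X^Td)\ge\mathbb E_\gamma f(ag+\rho\gamma)-\rho\sqrt n.$$

The minimum is 1-Lipschitz in $PX$. For deterministic $f$, the expectation on the right is 1-Lipschitz in $g$ and has mean $\mathbb Ef(\sqrt{a^2+\rho^2}\,\gamma)$. Apply Gaussian concentration on a grid of $(a,\rho)$ with mesh $p^{-2}$. The bound extends off the grid because $\|X\|_{\rm op}\le p$ w.o.p. ∎

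Let $\omega_{(1)}\ge\omega_{(2)}\ge\cdots$ be the ordered group norms of $\omega$. For $\theta\in(0,1)$, define the 1-Lipschitz functions

$$F(\omega)=\Big(\sum_i(\omega_{(i)}-1)_+^2\Big)^{1/2},\qquad F_\theta(\omega)=\Big(\sum_{i\le\theta n}(\omega_{(i)}-1)^2\Big)^{1/2}.$$

Let $q(t)=1+t+t^2/2$. The function $q(t)-e^t$ is strictly decreasing and vanishes at zero.

**Lemma 3.** *Let $\tau=(1+\ell/r^2)/r\ge0$. Locally uniformly in $\ell$,*

$$\frac{r^4}{2n}\big(\mathbb EF(\tau\gamma)\big)^2\to e^\ell,\qquad\frac{r^4}{2n}\big(\mathbb EF_\theta(\tau\gamma)\big)^2\to\theta q(\ell-\log\theta).$$

*The second quantity tends to infinity along any sequence with $\ell\to-\infty$.*

*Proof.* Take $\gamma=g$, so that $r^2(\tau\|g_G\|-1)=\ell(1+\xi_G/r^2)+\xi_G$. By (3) and Chebyshev's inequality, the $\lfloor\theta n\rfloor$-th largest $\xi_G$ tends to $-\log\theta$, and

$$\frac{r^4}{n}F^2\to\int_{\mathbb R}(\ell+t)_+^2e^{-t}dt,\qquad\frac{r^4}{n}F_\theta^2\to\int_{-\log\theta}^\infty(\ell+t)^2e^{-t}dt,$$

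all in probability. The integrals equal $2e^\ell$ and $2\theta q(\ell-\log\theta)$. Since $F$ and $F_\theta$ have variance at most one, the limits pass to their means. For the last claim, at least $\theta n/2$ of the top $\theta n$ groups have bounded $\xi_G$ with probability tending to one. ∎

Call a pair $(x,s)$ *admissible* if $e^{s-x}<s$.

**Lemma 4.** *Fix $x\in\mathbb R$ and $s>0$, and put $a=(1-x/r^2)/r$ and $\rho=\sqrt{2s}/r^2$. Consider the inequality*

$$a|\langle g,h\rangle|+2\sqrt k\|h\|<\|h\|_{\mathcal H}+\rho\|PXh\|.\tag{5}$$

1. *If $\theta q(s-x-\log\theta)<s$, then w.o.p. (5) holds for all $h\ne0$ supported on at most $\theta n$ groups.*
2. *If $(x,s)$ is admissible, then w.o.p. $\mathcal C(\mathcal H)$ contains a point $u_0$ with $x(u_0)=x$ and $s(u_0)\le s$. Moreover, for all $\mu>0$ and $|a'|\le a$, writing $u=u(\mu)$ and $b=\|w\|/\mu$,*

$$(a(u)-b)^2+2s(u)/r^4\le(a'-b)^2+2s/r^4.\tag{6}$$

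*Proof.* Apply Lemma 1 conditionally on $g$ and then average over $g$. This gives

$$\mathbb E\min_{\|h\|=1}\big\{\rho\|PXh\|+\|h\|_{\mathcal H}-a\langle g,h\rangle\big\}\ge(1-o(1))\rho\sqrt n-\mathbb EF\big(\sqrt{a^2+\rho^2}\,\gamma\big).$$

If $h$ is restricted to at most $\theta n$ groups, $F_\theta$ replaces $F$. By Lemma 3 and (4), the right side is at least $c\sqrt n/r^2$ under the respective hypothesis. The minimum is 1-Lipschitz in $X$, and $\sqrt k=o(\sqrt n/r^2)$. Concentration and the symmetry $h\mapsto-h$ prove part 1. In the admissible case, they prove (5) for all $h\ne0$.

For part 2, fix $u\in\mathcal C(\mathcal H)$. Let $D$ be the set of $\omega$ with all group norms at most one and with $\omega_G=X_G^Tu$ whenever $\beta_G\ne0$. Then

$$\max_{\omega\in D}\langle\omega,h\rangle\ge\|h\|_{\mathcal H}-2\sqrt k\|h\|.$$

By (5), no hyperplane strictly separates $D$ from $\{a'g+X^Td:d\perp e,\ \|d\|\le\rho\}$. Both sets are compact and convex, so they meet. Thus some $u'\in\mathcal C(\mathcal H)$ has $a(u')=a'$, $s(u')\le s$ and $\langle u',X\beta\rangle=\langle u,X\beta\rangle$.

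Taking $a'=a$ gives $u_0$. For $u=u(\mu)$, the inequality $\|u-y/\mu\|\le\|u'-y/\mu\|$ reduces to $\|u-be\|\le\|u'-be\|$, which gives (6). ∎

**Lemma 5 (Localization).** *For every $\varepsilon\in(0,1/2)$ there are $R>0$ and $\eta\in(0,\varepsilon)$ with the following property. Let $\mathcal H'\subseteq\mathcal H$ be chosen as a function of $g$. W.o.p., if $\mathcal H'$ omits at most $\eta n$ of the groups with $|\xi_G|\le R$, then*

$$U(\mathcal H'):=\{u\in\mathcal C(\mathcal H'):x(u)\le1+\eta\}\subseteq W_\varepsilon.$$

*Proof.* First restrict to the box $0\le x\le1+\eta$, $s\le2$. Let $F'$ be $F$ computed on $\mathcal H'$, and put $\phi(t)=\mathbb E(t-x+\sqrt{2s}\,\gamma_1)_+^2$. Projecting each block onto $g_G/\|g_G\|$ gives

$$r^4\,\mathbb E_\gamma F'\big(a(u)g+\|Pu\|\gamma\big)^2\ge\sum_{G\in\mathcal H',\,|\xi_G|\le R}\big(\phi(\xi_G)-o(1)\big).$$

Apply (3) and Chernoff's bound on a fine partition of $[-R,R]$. W.o.p., uniformly on the box, the sum divided by $n$ is at least

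$$\int_{-R}^R\phi(t)e^{-t}dt-C_R\eta,$$

where $C_R$ depends only on $R$. The integral over $\mathbb R$ equals $2e^{s-x}$, and the variance of $F'$ in $\gamma$ is at most one.

Given $\eta'>0$, choose $R$ large and then $\eta\le\eta'$ small. Since $F'(X^Tu)=0$ on $\mathcal C(\mathcal H')$, Lemma 2 shows that every point of $U(\mathcal H')$ in the box satisfies

$$e^{(s-x)/2}\le\sqrt s+\eta'.$$

Now $e^{s-1}\ge s$, with equality only at $s=1$. By compactness, these points lie in $W_\varepsilon$ if $\eta'$ is small.

It remains to exclude points outside the box. The pair $(1+\eta,1)$ is admissible, so Lemma 4 supplies a point of $U(\mathcal H')$ inside it. If the convex set $U(\mathcal H')$ left the box, it would meet the face $x=0$ or the face $s=2$. Neither face meets $W_\varepsilon$. ∎

**Lemma 6 (Saturation).** *Write $b=\|w\|/\mu$.*

1. *For every $\varepsilon$ there is $\Lambda$ such that, w.o.p., $u(\mu)\in W_\varepsilon$ whenever $b\ge\Lambda/r$.*
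2. *For every $\theta<1$, w.o.p., all minimizers for sufficiently small $\mu$ select more than $\theta n$ groups.*
3. *For every $\Lambda\ge1$ there is $\theta<1$ such that, w.o.p., any minimizer selecting at least $\theta n$ groups has $b\ge\Lambda/r$.*

*Proof.* *Part 1.* Take $\eta$ from Lemma 5, and use (6) with $(x,s)=(1+\eta/2,1)$ and $a'=a$. If $x(u)>1+\eta$, then

$$(a(u)-b)^2-(a-b)^2\ge2(b-a)(a-a(u))\ge(\Lambda-1)\eta/r^4.$$

This contradicts (6) when $\Lambda>1+2/\eta$. Hence $u\in U(\mathcal H)\subseteq W_\varepsilon$.

*Part 2.* Fix $\theta'\in(\theta,1)$. Since $\theta'q(-\log\theta')<1$, we can choose $\varepsilon$ with $\theta'q(\varepsilon-\log\theta')<1$.

Suppose the claim fails along a sequence $\mu\downarrow0$. The design has full row rank, so the minimizers and $\mathcal C(\mathcal H)$ are bounded. Pass to limits $\widehat\beta$ and $u$. Then $X\widehat\beta=y$, and $\langle X_G^Tu,\widehat\beta_G\rangle=\|\widehat\beta_G\|$ for all $G$.

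The vector $h=\widehat\beta-\beta$ is supported on at most $\theta'n$ groups and satisfies $Xh=w$. Therefore $PXh=0$, $\langle g,h\rangle=\|w\|>0$, and

$$\|h\|_{\mathcal H}-2\sqrt k\|h\|\le\langle X^Tu,h\rangle=a(u)\langle g,h\rangle.$$

Lemma 5 gives $x(u)\ge1-\varepsilon$. This contradicts Lemma 4(1) with $(x,s)=(1-\varepsilon,1)$ and $\theta'$.

*Part 3.* Put $\delta=1/(4\Lambda)$. Take $\eta$ from Lemma 5 with $\varepsilon=\delta^2$, and set $\theta=e^{-\eta/2}$. If at least $\theta n$ groups are selected, then $u=u(\mu)$ satisfies $F_\theta(X^Tu)=0$.

Suppose that $x(u)>1+\eta$, and apply (6) with the pair $(1+\eta,1)$. The choice $a'=0$ gives $a(u)\ge-\sqrt2/r^2$. We may therefore choose $a'=a(u)$, which gives $s(u)\le1$.

By Lemmas 2 and 3, $r^2(r\|u\|-1)$ is bounded below. Hence $x(u)\le C$, and the same lemmas give

$$\theta q\big(s(u)-x(u)-\log\theta\big)\le s(u)+o(1).$$

The argument of $q$ is at most $-\eta/2$, so $s(u)\ge e^{s(u)-x(u)}+c$. Round $x(u)$ and $s(u)$ strictly down on a fixed, sufficiently fine grid. The result is one of finitely many admissible pairs $(x',s')$. Using this pair in (6) with $a'=a(u)$ gives $s(u)\le s'$, a contradiction.

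Thus $u\in W_{\delta^2}$. The pair $(1+\delta^2,1-\delta)$ is admissible, and its value of $a$ satisfies $0\le a(u)-a\le2\delta^2/r^3$. Now (6) with $a'=a$ yields

$$\frac{\delta}{r^4}\le\frac{2(s(u)-1+\delta)}{r^4}\le(a(u)-a)(2b-a(u)-a)\le\frac{4\delta^2b}{r^3}.$$

Hence $b\ge\Lambda/r$. ∎

**Lemma 7 (Different Groupings Are Nearly Orthogonal).** *For every $\delta>0$ there is $\varepsilon>0$ with the following property. If two families $\mathcal H_1,\mathcal H_2$ share at most $\sqrt p$ groups, then w.o.p.*

$$|\langle v(u_1),v(u_2)\rangle|\le\delta\quad\text{for all }u_i\in\mathcal C(\mathcal H_i)\cap W_\varepsilon.$$

*Proof.* Take $R,\eta$ from Lemma 5 for a small $\varepsilon_0$, and set $\varepsilon=\eta$. Call $G$ *high* if $|\xi_G|\le R$, an event of probability $O(n/p)$.

Suppose $G\ne G'$ intersect, and condition on $G$ being high. The ratio $\|g_{G\cap G'}\|/\|g_G\|$ is almost surely below one, and its law does not depend on $n$. The block $g_{G'\setminus G}$ remains standard Gaussian. Hence $G'$ is high with conditional probability $o(1)$.

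There are at most $p$ intersecting pairs in $\mathcal H_1\times\mathcal H_2$. The expected number in which both groups are high is therefore $o(n)+O(n/\sqrt p)=o(n)$. Each pair shares coordinates with $O(m^2)$ others. Splitting the pairs into $O(m^2)$ classes of independent indicators and using Chernoff's bound shows that this number is at most $\eta n$ w.o.p.

Let $\mathcal H_i'$ consist of the high groups of $\mathcal H_i$ that meet no high group of the other family. By Lemma 5, $U(\mathcal H_i')\subseteq W_{\varepsilon_0}$ w.o.p. The set $V_i=v(U(\mathcal H_i'))$ is convex, so for $v,v'\in V_i$,

$$\|v-v'\|^2=2\|v\|^2+2\|v'\|^2-4\|(v+v')/2\|^2\le16\varepsilon_0.$$

Let $v_i^\circ$ be the point of least norm in the closure of $V_i$, or zero if $V_i$ is empty. The two subfamilies use disjoint columns. Given $g$, the vectors $v_1^\circ,v_2^\circ$ are thus independent, and each is rotation invariant in $e^\perp$. Their norms are at most $2$ w.o.p., so $|\langle v_1^\circ,v_2^\circ\rangle|\le\varepsilon_0$ w.o.p.

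Since $v(u_i)\in V_i$, we obtain $|\langle v(u_1),v(u_2)\rangle|\le\varepsilon_0+16\sqrt{\varepsilon_0}$. ∎

## Appendix B: Leaving Out One Group

We return to (B1)–(B3). Let $r$ refer to the group size $m$. Put $r_i=r$ for $i\ge1$, and let $r_0$ be the corresponding value for singletons. By (3), $r_0\le r$ and $r_0/r\to1$.

For a set $G$ with $|G|\le m$, define

$$w_G=w+X_G\beta_G^*,\qquad e_G=w_G/\|w_G\|,\qquad\zeta_G=X_G^Te_G.$$

The vector $w_G$ is independent of the other columns $X_{-G}$. Regressing $X_G$ on $w_G$ gives the following fact.

> **(R)** Given $(X_{-G},w_G,\zeta_G)$, the matrix $(I-e_Ge_G^T)X_G$ is centered Gaussian. In an orthonormal basis of $e_G^\perp$, its rows are independent with covariance $I-\beta_G^*\beta_G^{*T}/(\sigma^2+\|\beta_G^*\|^2)$.

For $G\in\mathcal G^i$, apply Appendix A to $\mathcal G^i\setminus\{G\}$ with noise $w_G$. Let $u^{i,G}(\mu)$ be the resulting projection of $y/\mu$. For a fixed $\varepsilon$, put

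$$\Gamma_{i,G}=\{u^{i,G}(\mu):\mu>0\}\cap W_\varepsilon,$$

with coordinates taken relative to $e_G$ and $r_i$. This set is determined by the grouping, $X_{-G}$ and $w_G$. On it,

$$r_iX_G^Tu=(1-x/r_i^2)\zeta_G+X_G^Tv/r_i.\tag{7}$$

We have the two implications

$$\|X_G^Tu^{i,G}(\mu_i)\|<1\ \Longrightarrow\ G\text{ is not selected in round }i\ \Longrightarrow\ \|X_G^Tu^{i,G}(\mu_i)\|\le1.\tag{8}$$

For the first, the reduced projection is feasible for the full problem and so equals the full projection. For the second, the full minimizer also solves the reduced problem.

Let $\mathcal E$ be the event on which the following hold.

- **(E1)** $u^{i,G}(\mu_i)\in\Gamma_{i,G}$ for all $i$ and all $G\in\mathcal G^i$.
- **(E2)** $\|g\|_\infty\le C\sqrt{\log n}$. For all $|G|\le m$, if $\|\beta_G^*\|\le\sigma\log n/\sqrt n$ then $\|\zeta_G-z_G\|\le n^{-1/3}$, and otherwise $\|\zeta_G\|\ge\frac12\log n$.

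**Lemma 8.** *For every fixed $\varepsilon$, $\mathbb P(\mathcal E)\to1$.*

*Proof.* By parts 2 and 3 of Lemma 6, for any fixed $\Lambda$, w.o.p. $\|w\|/\mu_i\ge2\Lambda/r_i$ in every round. Also $\|w_G\|\ge\|w\|/2$ for all $G$ w.o.p. Part 1, applied to each reduced problem, gives (E1).

Put $\epsilon_n=C\sqrt{\log n/n}$. With probability tending to one, $\|g\|_\infty\le C\sqrt{\log n}$, and both $\|X_G^TX_G/n-I\|_{\rm op}$ and $|\|w\|/(\sigma\sqrt n)-1|$ are at most $\epsilon_n$ for all $|G|\le m$. Writing $t=\sqrt n\|\beta_G^*\|/\sigma$, we get

$$\frac{X_G^Tw_G}{\sigma\sqrt n}=z_G+O\big(\epsilon_n(t+\sqrt{\log n})\big),\qquad\left|\frac{\|w_G\|}{\sigma\sqrt n}-1\right|\le\epsilon_n+\frac{2t}{\sqrt n}.$$

Dividing the first expression by $\|w_G\|/(\sigma\sqrt n)$ gives (E2) in both cases. ∎

The next lemma lets us ignore how $\mu_i$ depends on the data.

**Lemma 9 (Fluctuations Along the Path).** *Regard a nonempty $\Gamma=\Gamma_{i,G}$ as fixed, and let $v_0\in v(\Gamma)$. Let $Y$ be a centered Gaussian matrix with at most $m$ columns, whose covariance as a vector is at most the identity. For each column $Y_l$ and all $t\ge0$,*

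$$\mathbb P\Big(\sup_\Gamma|Y_l^T(v-v_0)|>3\sqrt\varepsilon(1+t)\Big)\le2e^{-t^2/2},\tag{9}$$

$$\mathbb P\Big(\sup_\Gamma\|Y^Tv\|>C+t\Big)\le e^{-t^2/(4+4\varepsilon)}.\tag{10}$$

*Proof.* Let $u,u'$ be the projections of $y/\mu$ and $y/\mu'$, where $\mu>\mu'$. Adding their variational inequalities gives $\langle y,u'-u\rangle\ge0$. The inequality for $u$ then gives $\langle u,u'-u\rangle\ge0$, so $\|u'-u\|^2\le\|u'\|^2-\|u\|^2$. Consequently,

$$\|v-v'\|^2\le\big|r_i^4\|u\|^2-r_i^4\|u'\|^2\big|.$$

On $W_\varepsilon$, the quantity $r_i^4\|u\|^2=r_i^2-2x+x^2/r_i^2+2s$ lies in an interval of length $9\varepsilon$. Sudakov–Fernique comparison with Brownian motion on this interval gives $\mathbb E\sup_\Gamma Y_l^T(v-v_0)\le3\sqrt\varepsilon$. In particular, $\mathbb E\sup_\Gamma\|Y^Tv\|\le C$.

Both claims follow by concentration, since $\|v-v_0\|\le3\sqrt\varepsilon$ and $\|v\|^2\le2+2\varepsilon$. ∎

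Let $\Delta_{i,G}=\sup_{\Gamma_{i,G}}\|X_G^Tv\|$, with value zero if the set is empty. By (R), it satisfies (10) conditionally on the groupings and $\zeta_G$. We abbreviate the subscript $\{j\}$ to $j$.

**Lemma 10 (Removal).** *Fix $\delta\in(0,1)$ and a sufficiently small $\varepsilon$. For every fixed $A>0$, the following holds for large $n$ and every $j$ with $|\beta_j^*|\le\sigma\log n/\sqrt n$. Put $\xi=r(|\zeta_j|-r)$ and $B=\max\{\kappa,-\xi\}$. Whenever $\xi\le(2-\delta)\kappa$,*

$$\mathbb P(j\in\overline S,\ \mathcal E\mid\zeta_j)\le e^{-AB}.$$

*Proof.* Condition on $\zeta_j$. We treat $\zeta_j\ge0$, the other sign being symmetric. We have $B\to\infty$ and $B\le Cr^2$. Fix a constant $\nu\in(0,\delta/10]$ such that $10\nu B\le r^2$ always holds. Every exceptional probability below is $o(e^{-AB})$.

*Step 1: many rounds have harmless partners.* For $i\ge1$, let $G_i$ be the group containing $j$. Put $J_i=G_i\setminus\{j\}$ and $\Gamma_i=\Gamma_{i,G_i}$. Call round $i$ *clean* if

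$$J_i\cap S^*=\emptyset,\qquad\|X_{J_i}^Te_j\|\le\tfrac13\sqrt{\nu B},\qquad\sup_{\Gamma_i}\|X_{J_i}^Tv\|\le\tfrac r3\sqrt{\nu B}.$$

The variables $X_l^Te_j$, $l\ne j$, are independent standard Gaussians. By Hoeffding's inequality, w.o.p. the fraction of $l\ne j$ with $l\in S^*$ or $(X_l^Te_j)^2>\nu B/(9m)$ is at most

$$\frac{k}{p-1}+e^{-\nu B/(18m)}+p^{-1/4}\le e^{-cB}.$$

The groupings are independent. Hence more than $K/2$ rounds violate one of the first two conditions with probability at most $2^K(me^{-cB})^{K/2}$.

If the first condition holds, then $w_{G_i}=w_j$ and $\zeta_j$ is a coordinate of $\zeta_{G_i}$. By (10), the third condition then fails with probability at most $e^{-cr^2B}$. By Markov's inequality, this happens in more than $K/4$ rounds with probability at most $4e^{-cr^2B}$.

We may thus assume that at least $K/4$ rounds are clean. In a clean round, (7) gives

$$\|rX_{J_i}^Tu\|^2\le\tfrac49\nu B\quad\text{on }\Gamma_i.\tag{11}$$

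*Step 2: clean rounds are nearly orthogonal.* For $t=\lceil\sqrt p\rceil$, two uniform groupings share at least $t$ groups with probability at most $\binom{p/m}{t}(2/p)^t\le1/t!$. Apply Lemma 7, with the common noise $w_j$, to all pairs of rounds satisfying the first condition. W.o.p., vectors $v$ from different clean rounds have inner product at most $\delta_0$ in absolute value. We can make $\delta_0$ arbitrarily small by decreasing $\varepsilon$.

Now condition also on the groupings, $X_{-j}$ and $w_j$. This determines the clean rounds and their sets $\Gamma_i$. We may assume these sets are nonempty, since otherwise $\mathcal E$ fails. By (R), the component of $X_j$ in $e_j^\perp$ is an isotropic centered Gaussian vector with variance $1-o(1)$ per coordinate.

*Step 3: a sufficient condition for removal.* It suffices to find a clean round with

$$-r^2-\nu B\le\xi+X_j^Tv\le-3\nu B\quad\text{on }\Gamma_i.\tag{12}$$

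Indeed, (7) gives $rX_j^Tu=r+(\xi+X_j^Tv+O(1))/r$. Hence (12) implies $|rX_j^Tu|\le r-\nu B/r$. Together with (11),

$$r^2\|X_{G_i}^Tu\|^2\le r^2-\nu B+\tfrac49\nu B<r^2.$$

By (E1) and (8), round $i$ removes $j$.

*Step 4: finding such a round.* If $\xi\le-4\nu B$, take the first clean round. By (10), $\sup_{\Gamma_i}|X_j^Tv|\le\nu B$ except with probability $e^{-cB^2}$. Since $\xi\ge-r^2$, this gives (12).

Otherwise $B=\kappa$, and $t=\xi+5\nu\kappa$ lies in $[\nu\kappa,(2-\delta/2)\kappa]$. Let $I$ consist of the first $\lceil e^{t^2/4}\rceil\le K/4$ clean rounds, and fix $v_i\in v(\Gamma_i)$ for each $i\in I$.

The Gaussians $X_j^Tv_i$ have variances in $[2-3\varepsilon,2+2\varepsilon]$ and covariances at most $\delta_0$. The Gaussian maximal inequality, and Sudakov–Fernique comparison with independent variables, give

$$(1-o(1))\sqrt{(4-6\varepsilon-2\delta_0)\log|I|}\le-\mathbb E\min_{i\in I}X_j^Tv_i\le\sqrt{(4+4\varepsilon)\log|I|}.$$

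For small $\varepsilon$, both bounds are within $\nu\kappa/2$ of $t$. By concentration, $|\min_{i\in I}X_j^Tv_i+t|\le\nu\kappa$ except with probability $2e^{-c\kappa^2}$. By (9),

$$\max_{i\in I}\sup_{\Gamma_i}|X_j^T(v-v_i)|\le3\sqrt\varepsilon(1+2\kappa)\le\nu\kappa$$

except with probability $2Ke^{-2\kappa^2}=2e^{-\kappa^2}$. In the minimizing round, $\xi+X_j^Tv\in[-7\nu\kappa,-3\nu\kappa]$ throughout $\Gamma_i$. This gives (12). ∎

## Appendix C: Proofs of Theorems 1 and 2

By (3), $T\sim r+2\kappa/r=O(\sqrt{\log n})$. In each argument, $\varepsilon$ is chosen small in terms of $\delta$.

### A. Proof of Theorem 1

*First inclusion.* On $\mathcal E$, (7) and (8) show that every unselected group $G\in\mathcal G^i$ satisfies

$$(1-2/r_i^2)\|\zeta_G\|\le r_i+\Delta_{i,G}/r_i.\tag{13}$$

There are at most $2Kp$ pairs $(i,G)$. By (10), with probability tending to one,

$$\max_{i,G}\Delta_{i,G}\le C+2\sqrt{(1+\varepsilon)(\kappa^2+3\log p)}.\tag{14}$$

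Every unselected group then has $\|\zeta_G\|\le(1+\varepsilon+o(1))T$. This rules out the second alternative in (E2), so

$$\|\zeta_G-z_G\|\le n^{-1/3}\quad\text{for every unselected group }G.\tag{15}$$

Thus every discarded variable has $|z_j|<(1+\delta)T$.

*Second inclusion.* Suppose $|z_j|\le(1-\delta)T$ and $\mathcal E$ holds. By (E2), $|\beta_j^*|\le\sigma\log n/\sqrt n$ and $|\zeta_j|\le(1-\delta/2)(r+2\kappa/r)$. In the notation of Lemma 10,

$$\xi\le(2-\delta)\kappa-\delta r^2/2,\qquad3B\ge2\kappa-\xi\ge\delta r^2/2.$$

For large $A$, the bound in Lemma 10 is at most $p^{-2}$. A union bound over $j$ completes the proof. ∎

### B. Proof of Theorem 2

Let $N(t)=(p-k)\,\mathbb P(|\gamma_1|\ge r+t/r)$. By (3) and the Gaussian tail bounds,

$$N(t)\asymp nr^{1-m}\exp\Big(-t-\frac{t^2}{2r^2}\Big)\quad\text{for }-r^2/2\le t\le Cr^2.$$

We also have $N(t)\le Cnr^{1-m}e^{-t}$ for all $t\le0$. For $-r^2\le t<-r^2/2$, this follows from $\mathbb P(|\gamma_1|\ge a)\le e^{-a^2/2}$, and below $-r^2$ the function $N$ is constant.

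Fix a small $\delta'>0$. Since $H\to\infty$, for large $n$,

$$N\big((2\pm\delta')\kappa\big)=nL^{-(m-1)/2}e^{-(1+O(\delta'))H}.\tag{16}$$

*Lower bound.* We may assume that the claimed lower bound is at least one. If $\delta'$ is small in terms of $\delta$, then $N_+=N((2+\delta')\kappa)$ exceeds that bound by a factor tending to infinity.

Put $\tau=r+(2+\delta')\kappa/r$ and $Q=\{j\notin S^*:|g_j|\ge\tau\}$. The size of $Q$ is binomial with mean $N_+\to\infty$, so $|Q|/N_+\to1$ in probability.

Suppose $\mathcal E$ and (14) hold, and $j\in Q$ belongs to an unselected group $G\in\mathcal G^i$. Use (13) and (15), together with $r_i\le r$ and $r_i/r\to1$. They give

$$|X_j^Te_G|\ge\tau-n^{-1/3},\qquad\Delta_{i,G}\ge(2+\delta'/2)\kappa.$$

Since $j\notin S^*$, the variable $X_j^Te_G$ is standard Gaussian. The first event therefore has probability at most $2N_+/(p-k)$. It is determined by $\zeta_G$, so (10) bounds the conditional probability of the second.

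On $\mathcal E$ and (14), the expected number of discarded members of $Q$ is thus at most

$$2N_+(K+1)\exp\left(-\frac{((2+\delta'/2)\kappa-C)^2}{4+4\varepsilon}\right)=o(N_+),$$

provided $\varepsilon$ is small. By Markov's inequality, at least $N_+/2$ members of $Q$ survive with probability tending to one.

*Upper bound.* For $j\notin S^*$ we have $\zeta_j=g_j$. Apply Lemma 10 with $\delta'$, and split according to the integer part of $B-\kappa$. This gives

$$\mathbb E\big[|\overline S\setminus S^*|\mathbf 1_{\mathcal E}\big]\le N\big((2-\delta')\kappa\big)+\sum_{t=0}^\infty N(-\kappa-t-1)e^{-A(\kappa+t)}.$$

For $A\ge2$, the sum is at most $Cnr^{1-m}e^{-(A-1)\kappa}$. By (B3), $H=O(\kappa)$, so we can choose $A$ with $(A-1)\kappa\ge H$. Equation (16), Markov's inequality and Lemma 8 finish the proof. ∎
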